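# Data-Fused MPC Revisited: A Short Proof of Feasibility and Local Practical Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the guarantees of Gorbani et al. for Data-Fused Model Predictive Control (DFMPC), which predicts one linear subsystem from a model and another from noisy data. We first repair the printed terminal constraint. Under the original assumptions, cost bound and output margin, feasibility then passes from one solve to the next, and the Lyapunov inequalities hold for every fixed positive noise bound. If the optimal reachable equilibrium is interior, the noise is small and the regularization is suitably tuned, we prove local practical exponential stability and feasibility for all time, with constants independent of the noise. The argument expands one square about an orthogonal projection and imports only Willems' fundamental lemma. Examples show that the noise-free and all-time readings of the original claims are false without further conditions.

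**Index Terms:** Data-driven control, model predictive control, practical stability.

## I. Introduction

Model Predictive Control (MPC) can work from recorded trajectories, because the Hankel matrices of a sufficiently rich experiment describe a linear system completely [2], [3]. Gorbani, Elobaid, L'Erario, Mohamed and Pucci [1] use this description for one subsystem and a known model for another. They track setpoints through the artificial equilibria of Limon et al. [4]. Their main result consists of recursive feasibility [1, Props. 2–3] and local practical exponential stability [1, Prop. 4].

The feasibility argument in [1] uses a steering construction and a cost-dominance inequality. The stability proof is omitted in favor of a reference to [5, Th. 7], a noise-free result proved with three cases and an input-output-to-state stability (IOSS) inequality. A shorter noise-free proof exists when the stage cost is positive definite in the state [6]. Noise is treated by direct estimates in [7], and by comparison with a nominal controller in [8], [9]. The comparison in [9] passes through an auxiliary quadratic program and a constraint qualification. These methods cover large regions of attraction, which the local claim of [1] does not require.

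Our proof rests on two observations. First, the slack makes the predicted output of the unknown subsystem a free input to the known one, so a prediction error can be cancelled through the channel by which it entered. Second, near an interior equilibrium the nominal controller is an orthogonal projection. Orthogonality gives a strict contraction, and it also bounds the effect of noise on the optimal cost and the optimizer together. No case distinction, IOSS inequality, sensitivity theorem or cost dominance is needed.

Several ingredients are borrowed. The shifted candidate, and the principle that an optimal plan can rest only at the optimal equilibrium, come from [4]. The least-norm Hankel coefficient and noise-dependent weights come from [7], and the comparison with a nominal controller from [8], [9]. Yang et al. [10] also let the slack absorb the mismatch of a shifted prediction. Sasfi et al. [11] use projections to bound the open-loop error of regularized predictive control.

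With the repair in Remark 1, Propositions 2 and 3 prove the feasibility step and the Lyapunov inequalities of [1] under the hypotheses of [1]. The latter hold for each fixed noise bound $\epsilon>0$, with constants that may depend on $\epsilon$. Proposition 4 gives noise-independent constants and feasibility for all time near an interior equilibrium, under two smallness conditions on the noise and weights. Section IV shows that these stronger conclusions do not follow from the hypotheses of [1] alone.

## II. Background and Setting

### A. Preliminaries and notation

Bold letters denote finite sequences, identified with stacked vectors. We write $\|v\|_Q^2=v^\top Qv$, and $M^\#$ for the pseudoinverse of $M$. The Hankel matrix $H_\ell(\mathbf u)$ has the successive length-$\ell$ windows of $\mathbf u$ as its columns. If it has full row rank, $\mathbf u$ is *persistently exciting of order* $\ell$.

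**Theorem 1** (Willems' fundamental lemma [2, Cor. 2]). *Let $x(k+1)=Ax(k)+Bu(k)$ be controllable and of order $n_x$. Let $\mathbf u^d$ have length $N$ and be persistently exciting of order $\ell+n_x$, and let $\mathbf x^d$ be a resulting state sequence. Then $\big(x^d(0)\ \cdots\ x^d(N-\ell)\big)$ stacked on $H_\ell(\mathbf u^d)$ has full row rank.*

If $y=Cx$, the $N$ inputs produce $N+1$ outputs $\mathbf y^d$. By linearity, the columns of $H_\ell(\mathbf u^d)$ stacked on $H_{\ell+1}(\mathbf y^d)$ span exactly the trajectories with $\ell$ inputs and $\ell+1$ outputs.

### B. Modeling and Problem Statement

The plant is the cascade

$$
\begin{aligned}
\Sigma_1:\quad&x_1(k+1)=A_1x_1(k)+B_1u_1(k)+E_1y_2(k),& y_1&=C_1x_1,\\
\Sigma_2:\quad&x_2(k+1)=A_2x_2(k)+B_2u_2(k),& y_2&=C_2x_2,
\end{aligned}
$$

with orders $n_1,n_2$. Put $n=\max\{n_1,n_2\}$, $z=(x_1,x_2)$, $u=(u_1,u_2)$ and $y=(y_1,y_2)\in\mathbb R^p$. The constraint sets $\mathcal U,\mathcal Y$ are polytopes. The controller knows $\Sigma_1$ and a record $(\mathbf u_2^d,\mathbf y_2^d)$ of $\Sigma_2$. The following conditions of [1] hold throughout.

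**Assumption 1.**

1. The pairs $(A_j,B_j)$ are controllable and the pairs $(C_j,A_j)$ are observable.
2. The horizon satisfies $L\ge2n$, and $\mathbf u_2^d$ is persistently exciting of order $L+2n$.
3. The state $x_1$ is known exactly. Offline and online measurements of $y_2$ have errors at most $\epsilon$ in the maximum norm.

The *extended state* $\xi(k)$ consists of $x_1(k)$ and the preceding $n_2$ true samples of $(u_2,y_2)$. By observability, $z(k)$ is a linear function of $\xi(k)$.

An *equilibrium* is the input-output pair of a steady state. For a fixed reference, the optimal reachable equilibrium $(u^e,y^e)$ attains

$$
J_s^\star=\min\ \|u^s-u_{\rm ref}\|_S^2+\|y^s-y_{\rm ref}\|_T^2 \tag{1}
$$

over the equilibria in $\mathcal U\times\mathcal Y$, a set assumed nonempty. Its state and extended state are $z^e$ and $\xi^e$, and we put $\Delta\xi=\xi-\xi^e$.

**Problem 1.** Determine when the DFMPC program stays feasible and practically stabilizes $\xi^e$.

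## III. Main Results

### A. The DFMPC Scheme

A *plan* $w=(\mathbf u,\mathbf y,u^s,y^s)$ consists of samples $(u[i],y[i])$, $0\le i<L$, and an *endpoint* $(u^s,y^s)$. For $Q,R,S,T\succ0$, the formula

$$
\|w\|^2=\sum_{i=0}^{L-1}\Big(\|u[i]-u^s\|_R^2+\|y[i]-y^s\|_Q^2\Big)+\|u^s\|_S^2+\|y^s\|_T^2 \tag{2}
$$

defines an inner product on plans. A plan is *constant* if all its samples equal its endpoint. Let $w_{\rm ref}$ and $w^e$ be the constant plans at the reference and at $(u^e,y^e)$.

Put $H_u=H_{L+n_2}(\mathbf u_2^d)$ and $H_y=H_{L+n_2+1}(\mathbf y_2^d)$, and let $(\mathbf u_2^\circ,\mathbf y_2^\circ)$ be the last $n_2$ measured samples. For $\Lambda,\Gamma\succ0$, the controller solves

$$
J_L^\star(k)=\min_{w,\mathbf x_1,g,\sigma}\ \|w-w_{\rm ref}\|^2+\Omega,\qquad \Omega=\|g\|_\Lambda^2+\|\sigma\|_\Gamma^2, \tag{3a}
$$

subject to the prediction equations

$$
x_1[0]=x_1(k),\quad x_1[i+1]=A_1x_1[i]+B_1u_1[i]+E_1y_2[i],\quad y_1[i]=C_1x_1[i], \tag{3b}
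$$

$$
H_ug=(\mathbf u_2^\circ,\mathbf u_2),\qquad H_yg=(\mathbf y_2^\circ,\mathbf y_2,y_2^s)+\sigma, \tag{3c}
$$

the terminal conditions

$$
\begin{gathered}
(I-A_1)x_1[L]=B_1u_1^s+E_1y_2^s,\qquad y_1^s=C_1x_1[L],\\
(u_2[i],y_2[i])=(u_2^s,y_2^s)\quad\text{for }L-n_2\le i<L,
\end{gathered}\tag{3d}
$$

and the constraints

$$
u[i],u^s\in\mathcal U,\qquad y[i],y^s\in\mathcal Y. \tag{3e}
$$

A feasible program has a unique minimizer, marked by a star. As in the analysis of [1], $n$ inputs are applied between solves unless stated otherwise.

**Remark 1** (Repair of the terminal constraint). The cost and inequality constraints are those of [1]. The printed terminal constraint needs three corrections.

- Its window $[L,L+n_2-1]$ lies beyond the samples covered by the Hankel equation. We place it at the end of the horizon.
- The equation for $y_1^s$ is missing.
- A run of $n_2$ constant samples need not be an equilibrium, whereas a run of $n_2+1$ is [5, Def. 4]. The last block row of $H_y$ supplies the extra sample and requires no extra excitation. For the same reason, (1) uses the true equilibria.

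Call a plan *exact from $z$* if its samples form a plant trajectory from $z$, the final state is a steady state for its endpoint, and the second line of (3d) holds. Let $\mathcal P(z)$ be the set of these plans, without imposing (3e). The pairs $(z,w)$ with $w\in\mathcal P(z)$ form a linear space. Let $w^{+m}$ be obtained from $w$ by deleting the first $m$ samples and appending $m$ copies of the endpoint. We use four elementary facts.

- **(F1)** $\mathcal P(z)$ contains a plan ending at any prescribed equilibrium. Indeed, $u_2$ steers $x_2$ in $L-n_2\ge n_2$ steps, and $u_1$ steers $x_1$ in $L$ steps whatever the resulting $y_2$.
- **(F2)** If the first $n$ samples of $w\in\mathcal P(z)$ equal its endpoint, then $z$ is the corresponding steady state. This follows from observability of $\Sigma_2$ and then of $\Sigma_1$.
- **(F3)** If $w$ is exact, $w^{+m}$ is exact from the state reached after $m$ steps. Its squared norm is (2) with the first $m$ terms of the sum removed.
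- **(F4)** If $v$ is constant, $\langle v,w\rangle$ depends only on the two endpoints.

The noise and the regularization enter our bounds through

$$
\mu=\frac1{\lambda_{\min}(\Gamma)}+\frac{\epsilon^2}{\lambda_{\min}(\Lambda)},\qquad
\nu=\lambda_{\max}(\Lambda)+\epsilon^2\lambda_{\max}(\Gamma),\qquad
\eta=\nu+\mu J_s^\star. \tag{4}
$$

Note that $\epsilon^2\le\mu\nu$. The letter $c$ denotes positive constants that may change from line to line. They may depend on the plant, the noise-free record, the reference, $L$ and $Q,R,S,T$. They never depend on $\epsilon,\Lambda,\Gamma$, the noise or the current state.

**Proposition 1** (Exact and feasible plans). *Let $z=z(k)$ and $\xi=\xi(k)$.*

*(i) Every $w\in\mathcal P(z)$ extends to a solution of (3b)–(3d) with $\Omega\le c\nu(1+\|w\|^2+\|\xi\|_2^2)$.*

*(ii) Every solution of (3b)–(3d) satisfies $\operatorname{dist}(w,\mathcal P(z))\le c(\epsilon+\sqrt{\mu\Omega})$.*

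*Proof.* Set the noise and $\sigma$ to zero in (3b)–(3d). This gives a linear system $Mq=f$ in $q=(w,\mathbf x_1,g)$, with a fixed matrix $M$. By Theorem 1 and observability, (3b)–(3c) now describe the plant trajectories from $z$ with $y_2[L]=y_2^s$. Under (3d), the states $x_2[L-n_2]$ and $x_2[L-n_2+1]$ give the same $n_2$ outputs for the same constant input, so they coincide. Hence the plans solving this system are exactly those of $\mathcal P(z)$.

The noisy equations differ only by the slack and by a noise term of norm at most $c\epsilon(1+\|g\|_2)$, both in the output rows of (3c).

For (i), take the noise-free $g$ of least norm, so that $\|g\|_2\le c(\|w\|+\|\xi\|_2)$, and let $\sigma$ cancel the noise term.

For (ii), the Cauchy–Schwarz inequality gives

$$
\|Mq-f\|_2\le c(\epsilon+\epsilon\|g\|_2+\|\sigma\|_2)\le c(\epsilon+\sqrt{\mu\Omega}).
$$

The noise-free system is solvable by (F1), so $q-M^\#(Mq-f)$ solves it. ∎

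### B. Recursive Feasibility

Let $d_{\rm ref}$ be the Euclidean distance from $y_{\rm ref}$ to the complement of $\mathcal Y$. For a cost bound $V_{\max}$, the margin of [1] is

$$
d_{\rm safe}=d_{\rm ref}-\sqrt{V_{\max}/\lambda_{\min}(Q)}-\sqrt{V_{\max}/\lambda_{\min}(T)}.
$$

**Proposition 2** (Feasibility under a safe reference). *There is a threshold $\tilde c_e=c(\epsilon+\sqrt{\mu V_{\max}})$ with the following property. Suppose that (3) is feasible at time $k$, that $J_L^\star(k)\le V_{\max}$, and that $d_{\rm safe}>\sqrt p\,\tilde c_e$. Apply the first $m$ optimal inputs, where $1\le m\le n$. Then:*

*(a) the outputs $y(k),\dots,y(k+m-1)$ lie in the interior of $\mathcal Y$;*

*(b) the program is feasible at time $k+m$.*

*Proof.* Put $\kappa=\epsilon+\sqrt{\mu V_{\max}}$. The cost bound places $y^{s\star}$ and every $y^\star[i]$ within $d_{\rm ref}-d_{\rm safe}$ of $y_{\rm ref}$. With a large enough constant in $\tilde c_e$, it therefore suffices to keep all outputs within $c\kappa$ of these points.

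By Proposition 1(ii), $w^\star$ is within $c\kappa$ of a plant trajectory from $z(k)$. By linearity, the prediction errors $e(i)=y(k+i)-y^\star[i]$, $i<m$, have norm at most $c\kappa$. This proves (a).

The plan $(w^\star)^{+m}$ satisfies (3b), (3d) and (3e), except that it starts at $x_1^\star[m]$. The discrepancy is

$$
d=x_1(k+m)-x_1^\star[m]=\sum_{i<m}A_1^{m-1-i}E_1e_2(i),
$$

where $e_2$ is the $y_2$ component of $e$. By the Cayley–Hamilton theorem, $A_1^{n_1}d$ lies in the range of $G=(A_1^{n_1-1}E_1\ \cdots\ E_1)$.

Add $-G^\#A_1^{n_1}d$ to the first $n_1$ samples of $\mathbf y_2$, and recompute $\mathbf x_1,\mathbf y_1$ from $x_1(k+m)$. The new plan rejoins the shifted one at step $n_1\le L-n_2$, so (3d) still holds. Its inputs and endpoint are unchanged and its outputs have moved by at most $c\kappa$, so (3e) holds. Finally, $H_u$ has full row rank. Solve the first equation of (3c) for $g$ and the second for $\sigma$. ∎

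The threshold agrees, up to a constant factor, with the one defined in the proof of [1, Prop. 2]. The case $m=n$ is that proposition. The case $m=n_2$ is the feasibility step of [1, Prop. 3], without its cost-dominance hypothesis. The new optimal predicted outputs lie in $\mathcal Y$ by (3e).

### C. Practical Exponential Stability

Let $W(\Delta\xi)=\|\Delta\xi\|_P^2$ for any $P\succ0$; in particular, $W$ may be an IOSS Lyapunov function of the extended state. For $\gamma>0$, the Lyapunov candidate of [1] is

$$
V(k)=J_L^\star(k)-J_s^\star+\gamma W(\Delta\xi(k)).
$$

The claim of [1, Prop. 4] is that, near $\xi^e$,

$$
\underline\alpha\|\Delta\xi(k)\|_2^2-\beta\le V(k)\le\overline\alpha\|\Delta\xi(k)\|_2^2+\beta, \tag{5a}
$$

$$
V(k+n)-V(k)\le-k_VV(k)+\beta, \tag{5b}
$$

where $\underline\alpha,\overline\alpha>0$, $k_V\in(0,1)$, and $\beta$ is a constant times $\epsilon^2$. If the constants are chosen after $\epsilon>0$ is fixed, this already follows from feasibility.

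**Proposition 3** (Fixed noise level). *Fix $\epsilon,\gamma,r>0$, $k_V\in(0,1)$ and any $\Lambda,\Gamma\succ0$. There are $\underline\alpha,\overline\alpha,c_\epsilon>0$, which may depend on $\epsilon$, the weights and $V_{\max}$, such that (5) holds with $\beta=c_\epsilon\epsilon^2$ whenever $\|\Delta\xi(k)\|_2\le r$ and the hypotheses of Proposition 2 hold.*

*Proof.* We have $-J_s^\star\le V(k)-\gamma W(\Delta\xi(k))\le V_{\max}$. The cost bound also bounds $w^\star$, and hence $\xi(k+n)$ and the candidate of Proposition 2 with $g$ of least norm. Thus $V(k+n)\le V_1$ for some $V_1\ge0$ independent of the state and the noise realization. Take $\underline\alpha=\gamma\lambda_{\min}(P)$, $\overline\alpha=\gamma\lambda_{\max}(P)$ and $c_\epsilon=(V_{\max}+V_1+J_s^\star)/\epsilon^2$. ∎

Propositions 2 and 3 also hold without the added row of $H_y$. The proof of Proposition 1(ii) then bounds the distance to a larger set of plant trajectories from $z(k)$, which is all they use.

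Proposition 3 does not say that the residual $\beta$ is small. For that we assume, in the rest of this section, the usual interiority condition (compare [5]).

**Assumption 2.** The pair $(u^e,y^e)$ lies in the interior of $\mathcal U\times\mathcal Y$.

Let $Kx$ be the element of least norm in $\mathcal P(x)$. Then $K$ is linear and $Kx\perp\mathcal P(0)$. By (F2), $K$ is injective, so $|x|:=\|Kx\|$ is a norm on states.

By Assumption 2 and convexity, $(u^e,y^e)$ minimizes (1) over the whole linear space of equilibria. By (F4), $w^e-w_{\rm ref}$ is therefore orthogonal to every exact plan. Define the *nominal plan* $\bar w=w^e+K(z-z^e)\in\mathcal P(z)$. Then

$$
\bar w-w_{\rm ref}\perp\mathcal P(0),\qquad \|\bar w-w_{\rm ref}\|^2=J_s^\star+|z-z^e|^2. \tag{6}
$$

Thus $\bar w$ is the orthogonal projection of $w_{\rm ref}$ onto $\mathcal P(z)$. The nominal counterpart of $V$ is $D^2$, where

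$$
D=\big(|z-z^e|^2+\gamma W(\Delta\xi)\big)^{1/2}
$$

is a norm of $\Delta\xi$.

**Lemma 1** (Nominal contraction). *For every sufficiently small $\gamma>0$ there is $\rho<1$ such that applying the first $n$ inputs of $\bar w$ gives $D(k+n)\le\rho D(k)$.*

*Proof.* Put $x=z(k)-z^e$ and $w=Kx$. After $n$ steps the deviation is $Fx$, with $F$ linear. By (F3),

$$
|Fx|\le\|w^{+n}\|\le\|w\|=|x|.
$$

Suppose that $|Fx|=|x|$. Then the first $n$ samples of $w$ equal its endpoint, so $Fx=x$ by (F2). Both $w^{+n}$ and $w$ now have least norm in $\mathcal P(x)$, so they are equal. Repeated shifting shows that $w$ is constant. By (F1), some $h\in\mathcal P(0)$ has the same endpoint as $w$. Then (F4) gives

$$
\|w\|^2=\langle w,h\rangle=0,
$$

so $x=0$. By compactness of the unit sphere, $|Fx|\le\rho_0|x|$ for all $x$, with $\rho_0<1$.

Since $n\ge n_2$, the vector $\Delta\xi(k+n)$ is also linear in $x$, so $W(\Delta\xi(k+n))\le c_W|x|^2$ for some $c_W$. Take $\gamma$ so small that $\rho^2:=\rho_0^2+\gamma c_W<1$. ∎

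Fix such a $\gamma$, and allow $c$ to depend on $\gamma$ and $W$. Choose $r_0\in(0,1]$ such that all plans within $r_0$ of $w^e$ satisfy (3e).

**Lemma 2** (Optimal cost and optimizer). *If $D\le r_0$, then (3) is feasible and*

$$
|V-D^2|+\|w^\star-\bar w\|^2+\Omega^\star\le c(\eta+\mu D^2). \tag{7}
$$

*Proof.* Put $b=\bar w-w_{\rm ref}$. Since $\|\bar w-w^e\|\le D\le r_0$, Proposition 1(i) makes $\bar w$ feasible with cost at most $\|b\|^2+c\nu$. Using (6) and expanding the square about $\bar w$, we obtain

$$
c\nu\ \ge\ V-D^2=J_L^\star-\|b\|^2=\|w^\star-\bar w\|^2+\Omega^\star+2\langle b,w^\star-\bar w\rangle .
$$

Now $\mathcal P(z)=\bar w+\mathcal P(0)$ and $b\perp\mathcal P(0)$. Proposition 1(ii), the bound $\epsilon^2\le\mu\nu$ and Young's inequality give

$$
\begin{aligned}
2|\langle b,w^\star-\bar w\rangle|&\le2\|b\|\operatorname{dist}(w^\star,\mathcal P(z))\\
&\le c\|b\|\sqrt\mu\,\big(\sqrt\nu+\sqrt{\Omega^\star}\big)\le\tfrac12\Omega^\star+c(\nu+\mu\|b\|^2).
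\end{aligned}
$$

By (6), $\nu+\mu\|b\|^2\le\eta+\mu D^2$. Hence

$$
\|w^\star-\bar w\|^2+\tfrac12\Omega^\star-c(\eta+\mu D^2)\le V-D^2\le c\eta,
$$

which implies (7). ∎

**Proposition 4** (Practical exponential stability). *Let Assumptions 1 and 2 hold, and let $\gamma$ be as in Lemma 1. There are $r,\mu_0,\eta_0,\underline\alpha,\overline\alpha,c>0$ and $k_V\in(0,1)$, all independent of $\epsilon,\Lambda,\Gamma$, with the following property. If $\mu\le\mu_0$, $\eta\le\eta_0$ and $D(0)\le r$, then for every admissible noise:*

*(a) the program is feasible at all times $k=0,n,2n,\dots$, and the plant always satisfies the input and output constraints;*

*(b) at these times, (5) holds with $\beta=c\eta$.*

*Proof.* Fix $\rho_1\in(\rho,1)$ and suppose $D(k)\le r\le r_0$. By (7),

$$
\|w^\star-\bar w\|\le c\big(\sqrt\eta+\sqrt\mu\,D(k)\big). \tag{8}
$$

By linearity, a bound of the same form holds for the difference between the actual and nominal trajectories over $n$ steps. For small $\mu_0$, Lemma 1 therefore gives

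$$
D(k+n)\le\rho_1D(k)+c\sqrt\eta, \tag{9}
$$

and the executed outputs lie within $c(r+\sqrt\eta)$ of $y^e$. Choose $r$ and then $\eta_0$ so small that these outputs lie in $\mathcal Y$ and (9) implies $D(k+n)\le r$. The inputs lie in $\mathcal U$ by (3e). Induction and Lemma 2 prove (a).

Choose $\theta\in(0,1)$ with $1-k_V:=\rho_1(1+\theta)/(1-\theta)<1$. After reducing $\mu_0$, (7) gives

$$
|V-D^2|\le\theta D^2+c\eta .
$$

This proves (5a), because $D$ is a norm of $\Delta\xi$. By convexity of the square, (9) gives $D(k+n)^2\le\rho_1D(k)^2+c\eta$. Consequently,

$$
V(k+n)\le(1+\theta)\rho_1D(k)^2+c\eta\le(1-k_V)V(k)+c\eta,
$$

which is (5b). ∎

**Remark 2** (Tuning). If $J_s^\star=0$, take $\Lambda=\lambda\epsilon^2I$ and $\Gamma=\lambda I$ with $\lambda=2/\mu_0$. Then $\eta=2\lambda\epsilon^2$, so the residual $\epsilon^2$ of [1] holds with constants uniform in small $\epsilon>0$. If $J_s^\star>0$, the choice $\Lambda=\epsilon I$, $\Gamma=I/\epsilon$ gives $\mu=2\epsilon$ and $\eta=2(1+J_s^\star)\epsilon$.

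**Remark 3** (Solving at every step). Proposition 4 also holds, with other constants, if only one input is applied per solve. By (F3), no nominal step increases $|x|$. If $n$ steps preserve it, every shifted plan has least norm. The first plan is then followed throughout, so $|Fx|=|x|$ and $x=0$. Thus Lemma 1 holds for this controller too. For small $r$ and $\eta_0$, applying (8) successively gives $D(k+j)\le c(D(k)+\sqrt\eta)\le r_0$ for $j\le n$. Each of the $n$ input errors then obeys a bound of the form (8), and the proof continues unchanged.

## IV. Case Study: A Scalar Cascade

We now show why the added conditions are needed. Take $L=2$, $Q=T=I$, $\mathcal U=[-1,1]^2$, $\mathcal Y=[-\bar y,\bar y]^2$ with $\bar y\ge1$, and

$$
x_1(k+1)=u_1(k)+E_1x_2(k),\qquad x_2(k+1)=2x_2(k)+u_2(k),\qquad y=z,
$$

where $E_1\in\{0,1\}$. Here $n=1$ and $\xi(k)=(x_1(k),u_2(k-1),x_2(k-1))$.

### A. Loss of Stability and Feasibility

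Let $\epsilon=0$, let the reference be zero, and let $R=S=tI$. Suppose that $J_L^\star\le c_0\|\xi\|_\infty^2$ with $c_0$ independent of $t$. Since $J_L^\star\ge\frac t2\|u^\star[0]\|_2^2$, the choice $t=8c_0$ gives $\|u(k)\|_2\le\frac12\|\xi(k)\|_\infty$. Hence

$$
\|\xi(k)\|_\infty\le x_2(k)\quad\Longrightarrow\quad\|\xi(k+1)\|_\infty\le\tfrac32x_2(k)\le x_2(k+1).
$$

From $\xi(0)=(0,0,a)$ with any $a>0$, the state thus grows geometrically for as long as the cost bound holds.

*The weights must be restricted.* Take $E_1=1$ and fix any $\Lambda,\Gamma$. Whenever $|x_1|\le\bar y$, the plan with $y_1[0]=x_1$ and all other entries zero is feasible, with or without the added row of $H_y$. With $g$ of least norm, it gives a $c_0$ independent of $t$ and $\bar y$. The state grows until $x_1(k+1)\ge x_2(k)/2$ exceeds $\bar y$, and the program becomes infeasible.

On a fixed compact set of initial extended states, however, $V_{\max}$ does not depend on $\bar y$. For large $\bar y$, both the margin condition and the cost-dominance inequality of [1] hold, reading its undefined constant $\bar\xi$ as a bound on that set. So [1, Prop. 4] is false at $\epsilon=0$, and [1, Prop. 3] is false if read as feasibility for all time.

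*The added row is needed.* Take $E_1=0$ and delete that row. For small $\xi$, the zero-input response with $u^s=0$ and $y^s=(0,y_2[1])$ is feasible with $\sigma=0$. Then $c_0$ is also independent of $\Gamma$ and of $\Lambda\preceq I$. The origin is unstable however small $\mu$ and $\eta$ are.

*Locality and interiority cannot be dropped.* From $x_2>1$, no admissible input keeps the state bounded, even when the program is feasible. If $u_2$ is restricted to $[0,1]$, the same is true from every $x_2>0$.

### B. Size of the Residual

Let the reference be an interior equilibrium with $u_2^e\ne0$. At $\xi^e$, equation (3c) forces $\|g\|_2\ge|u_2^e|/\|H_u\|_2$. Hence $V\ge c\lambda_{\min}(\Lambda)$. With $\Lambda$ fixed, the residual in (5a) cannot tend to zero with $\epsilon$.

For an unreachable reference, take $E_1=0$, $R=S=I$, $u_{\rm ref}=0$ and $y_{\rm ref}=(0,1)$. Then $y_2^e=-u_2^e=J_s^\star=\frac12$, and (4) gives $\epsilon\le\eta$. Let $\eta$ be small. At $\xi^e$ with zero noise, Lemma 2 gives $\|w^\star-w^e\|^2+\Omega^\star\le c\eta$.

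Now multiply all offline and online measurements of $y_2$ by $1+\tau$. This noise is admissible when $\tau$ is a small fixed multiple of $\epsilon$. Multiplying $\mathbf y_2^\star$, $y_2^{s\star}$ and $\sigma^\star$ by $1+\tau$ gives a feasible point, and the cost changes by

$$
2\tau y_2^{s\star}(y_2^{s\star}-1)+O(\tau\eta)=-\tau/2+O(\tau\eta).
$$

Two admissible noises thus give values of $V$ at $\xi^e$ that differ by at least $\tau/4$. Among tunings with small $\eta$, the order $\epsilon$ in Remark 2 cannot be improved in general.

## V. Conclusion

For the repaired DFMPC program, one correction of the shifted plan gives the feasibility step of [1] under its cost bound and output margin. The same candidate gives its Lyapunov inequalities at each fixed positive noise level. Near an interior equilibrium, and for small $\mu$ and $\eta$, orthogonal projection gives feasibility for all time and practical exponential stability with a residual proportional to $\eta$. As in [1], the analysis assumes a linear plant and fixed data, so it does not cover the online Hankel updates used there for the flying robot.
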